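# A square-root threshold for dimension reduction in empirical Bayes conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet mixtures of Gaussian kernels with predictor-dependent weights and a single bandwidth have been proposed as a way of discarding irrelevant covariates without selecting variables. We determine how many covariates they can discard. We take a uniform design, a uniform–normal base measure, and hyper-parameters that are fixed or estimated within polylogarithmic ranges. Suppose that the response is independent of the $k$ covariates and follows a Gaussian location mixture with compactly supported, non-degenerate mixing law. Then the threshold is $k=\sqrt n$, up to logarithmic factors. Below it the posterior is consistent, and this extends to mixtures with a fixed number of relevant covariates. Above it the posterior stays a fixed $L^1$-distance away from the truth. The cause is overfitting: with fixed hyper-parameters, every fractional posterior is consistent until $k$ is nearly $n$.

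## 1. Introduction

Many of the variables recorded in a prediction problem may carry no information about the response. A method for estimating conditional densities should recognize them, and its usefulness depends on how many it can cope with.

For a fixed number of covariates, Hall, Racine and Li (2004) showed that cross-validation smooths irrelevant variables away. Norets and Pati (2017) obtained adaptive posterior rates for finite Gaussian mixtures with normalized kernel weights. In a version of their model with component-specific scales, a fixed number of irrelevant covariates does not affect the rate. Scricciolo (2015) considered a Dirichlet process version with one bandwidth and data-driven hyper-parameters. Her Theorem 2.2 states, again in fixed dimension, that the rate depends only on the relevant covariates. The mechanism is that a coordinate cancels from the weights when all kernel centres agree in it. The recent theory of Bariletto, Nguyen, Ho and Rinaldo (2026) for softmax-gated mixtures is also set in fixed dimension. Shen and Ghosal (2016) allow many more covariates than observations, but their spline prior selects variables explicitly.

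We ask how far automatic dimension reduction extends when the number $k$ of covariates grows. For a uniform design and Gaussian mixture truths, we prove that it extends to $k=\sqrt n$, up to logarithmic factors, and in general no further. Beyond that point, the posterior is inconsistent even when the response follows $\frac12N(-1,1)+\frac12N(1,1)$ independently of the covariates.

A prior mass calculation would suggest the threshold $k=n$, and fractional posteriors do remain consistent almost that far. For $\sqrt n\ll k\ll n$, the failure is therefore of the kind discovered by Barron, Schervish and Wasserman (1999), and revisited by Bariletto and Walker (2025): densities that are individually far from the truth explain the data well on average. Their prior was built for the purpose. Here the same phenomenon occurs for a prior proposed for data analysis.

Section 1.1 fixes the notation. Section 2 proves the two sides of the threshold, and Section 3 discusses their scope. Four auxiliary lemmas are proved in the Appendix.

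### 1.1. Notation

The response has fixed dimension $d_y$, while $k=k_n\ge1$ may grow. We map the unit cube affinely onto $\mathcal X=[-\sqrt3,\sqrt3]^k$ and let $Q$ be the uniform law on $\mathcal X$. Its coordinates have unit variance, and
$$\int e^{\langle v,x\rangle}dQ\le e^{|v|^2/2}.$$
The $N(0,\sigma^2I)$ density on $\mathbb R^{d_y}$ is $\phi_\sigma$. For conditional densities, set
$$\|f-f_0\|_1=\iint|f-f_0|\,dy\,dQ,\qquad h^2(f,f_0)=\iint(\sqrt f-\sqrt{f_0})^2\,dy\,dQ .$$

Put $\ell=\log(n\vee k)$. The letters $c,C$ denote positive constants, and $L$ denotes a quantity $\ell^C$. All three may change from line to line. They depend only on the fixed quantities in the assumptions below, and never on the exponent $t$ in the theorems. A hypothesis such as $\|g\|_\infty\le k^2/L$ refers to a sufficiently large power of $\ell$. Inequalities are asserted for large $n$.

## 2. Main Results

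Let $Z^{(n)}$ consist of $n$ independent pairs $Z_i=(X_i,Y_i)$ with law $P_0$ and conditional density $f_0$. Write $R_n(f)=\prod_{i\le n}(f/f_0)(Y_i|X_i)$.

*Prior law specification.* In our coordinates, the model of Scricciolo (2015) is
$$f(y|x)=\sum_jw_j(x)\phi_\sigma(y-\theta_j),\qquad w_j(x)=\frac{p_je^{-|x-\mu_j|^2/(24\sigma^2)}}{\sum_lp_le^{-|x-\mu_l|^2/(24\sigma^2)}}.\tag{2.1}$$
Fix $c_0,\alpha>0$. For $\gamma=(b,\lambda,\tau)$, let $N_\gamma=N(\lambda,\tau^2I)$. Under $\Pi_\gamma$,
$$\sum_jp_j\delta_{(\mu_j,\theta_j)}\sim\mathrm{DP}(c_0\,Q\times N_\gamma)\quad\text{independently of}\quad\sigma\sim\mathrm{IG}(\alpha,b).$$
Atoms are listed in stick-breaking order. The empirical Bayes posterior $\Pi_{\hat\gamma_n}(\cdot|Z^{(n)})$ is the posterior evaluated at an estimator $\hat\gamma_n$.

**Assumptions on the data generating law**

(i) The covariates have law $Q$.

(ii) For fixed $k_0\ge0$ and $\sigma_0>0$, with $k_0\le k$,
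$$f_0(y|x)\propto\int e^{-|x_{1:k_0}-\mu|^2/(24\sigma_0^2)}\phi_{\sigma_0}(y-\theta)\,F_0(d\mu,d\theta).$$
Here $F_0$ is a fixed, compactly supported probability measure on $[-\sqrt3,\sqrt3]^{k_0}\times\mathbb R^{d_y}$ whose $\theta$-marginal is not a point mass.

**Assumption on the hyper-parameters**

(iii) For some $A>0$, we have $P_0^n(\hat\gamma_n\in K_n)\to1$, where
$$K_n=\{\gamma:\ (\log n)^{-A}\le b,\tau\le(\log n)^A,\ |\lambda|\le(\log n)^A\}.$$

Assumption (iii) covers fixed hyper-parameters, as well as sample means and standard deviations. For $k_0=0$, assumption (ii) says that $Y$ is independent of $X$, with density $\phi_{\sigma_0}*F_0$.

For any $k_0$, the law of $Y$ is the convolution of $\phi_{\sigma_0}$ with a fixed, compactly supported, non-degenerate law. Characteristic functions show that it is not normal. Since the possibly degenerate normal laws form a weakly closed set,
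$$\text{the law of $Y$ is at positive bounded-Lipschitz distance from the normal laws.}\tag{2.2}$$

We shall use two elementary properties of the prior. First,
$$\Pi_\gamma(\sigma<u)\le2^\alpha e^{-b/(2u)}.\tag{2.3}$$
Second, $-c_0\log\sum_{j>H}p_j$ has the Gamma$(H,1)$ law, and the exponentials in (2.1) lie in $[e^{-k/(2\sigma^2)},1]$. Thus, outside an event of probability $e^{-cH}$,
$$\sup_x\sum_{j>H}w_j(x)\le e^{-H/(4c_0)}\qquad\text{whenever }H\ge2c_0k\sigma^{-2}.\tag{2.4}$$
Finally, the event $\Omega_n=\{\max_i|Y_i|\le\ell\}$ has probability tending to one.

### 2.1. Inconsistency above the threshold

For $k_0=0$, let $\delta_0=\inf_{\theta,\sigma}\|f_0-\phi_\sigma(\cdot-\theta)\|_1$. This is positive by (2.2).

**Theorem 2.1.** *Assume (i)–(iii) with $k_0=0$. There is $t>0$ such that, if $k\ge\sqrt n(\log n)^t$, then for every $\delta<\delta_0$,*
$$P_0^n\,\Pi_{\hat\gamma_n}\big(\|f-f_0\|_1\le\delta\mid Z^{(n)}\big)\to0 .$$
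*If also $k\le n/\log n$, then*
$$P_0^n\,\Pi_{\hat\gamma_n}\Big(\int\max_jw_j\,dQ\ge1-k^{-1/6}\ \Big|\ Z^{(n)}\Big)\to1 .$$

The second assertion describes the failure. The posterior concludes that the covariates, which are pure noise, determine the mixture component of the response.

The threshold comes from comparing two costs in log prior probability. Bringing two centres close together, as dimension reduction requires, costs order $k\log k$. Adding an atom with an unconstrained centre costs only a power of $\log k$, yet it supplies $k$ parameters. So the price of one alignment buys nearly $k^2$ parameters, enough to memorize the sample when $k^2\gg n$.

Two things must be proved:

(a) without close centres, the weights are nearly degenerate;

(b) mixtures with unconstrained centres have a large integrated likelihood.

The comparison of numerator and denominator is standard (Castillo, 2008). The difficulty is (b): these mixtures lie far from $f_0$, so Kullback–Leibler neighbourhoods are of no help. We use Lemma A.4, which bounds the integrated likelihood from below through the overlap of two independent prior draws.

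*Proof.* Note that $\log k\le\ell\le2\log k$.

**Step 1: the numerator.** Let
$$\mathcal E=\Big\{\sigma\le\ell,\ \int(1-\max_jw_j)\,dQ>k^{-1/6}\Big\}.$$
Apply (2.3) with $u=k^{-2}$, (2.4) with $H=k^6$, and Lemma A.2 with $r=1$. They give $\Pi_\gamma(\mathcal E)\le2k^{-k/9}$ for every $\gamma$ in the grid of Lemma A.1. That lemma, Fubini's theorem and Markov's inequality imply that, with probability tending to one,
$$\sup_{\gamma\in K_n}\int_{\mathcal E}R_n\,d\Pi_\gamma\le k^{-k/10}.\tag{2.5}$$
Steps 2–5 show that, with probability tending to one,
$$\inf_{\gamma\in K_n}\int R_n\,d\Pi_\gamma\ge e^{-Ck\log\ell}.\tag{2.6}$$

**Step 2: a random mixture whose mean is close to $f_0$.** Put $M=\lfloor k\ell^{-4A-1}\rfloor$ and define $z>0$ by $e^{-z^2/2}=\ell^3/M$. Thus $z$ is of order $\sqrt\ell$. Fix $\mu_0\in[-\ell^{-2},\ell^{-2}]^k$; all bounds will be uniform in $\mu_0$. Let $\mu_1,\dots,\mu_M$ be independent with law $Q$. The symbols $\mathbb P$ and $\mathbb E$ refer to the random centres. Define
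$$S(x,\mu)=\frac{\langle x,\mu\rangle}{\sqrt k}-\frac z2\Big(\frac{|\mu|^2}k-1\Big),\qquad S_0(x)=z+\frac{\langle x,\mu_0\rangle}{\sqrt k},$$
and $S_j(x)=S(x,\mu_j)$ for $j\ge1$. Use the weights
$$w_j(x)\propto e^{\beta S_j(x)},\quad0\le j\le M,\qquad\beta=\sqrt k/(12\sigma_0^2).$$
They have the form (2.1), with $\sigma=\sigma_0$ and unnormalized log-weights $\log p_j\in[-Ck,0]$ that depend on the centres. Atom $0$ serves only to put a floor under the winning score.

The set
$$\mathcal X_0=\{x:\ \big||x|^2/k-1\big|\le\ell/\sqrt k,\ |S_0(x)-z|\le1/\ell\}$$
satisfies $Q(\mathcal X_0^c)\le e^{-c\ell^2}$. The quadratic term in $S$ makes $\int e^{zS(x,\mu)}Q(dx)\le e^{z^2/2}$ for every $\mu$. That term exceeds $1/\ell$ in absolute value with $\mathbb P$-probability at most $e^{-k/L}$. Chernoff's bound therefore gives
$$\sup_{\mu\in\mathcal X}Q\{S(\cdot,\mu)>z-2/\ell\}\le\frac Lk,\qquad\sup_{x\in\mathcal X_0}\mathbb P\{S_1(x)>z-2/\ell\}\le\frac Lk.\tag{2.7}$$

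We also need a bound in the other direction. Fix $x\in\mathcal X_0$ and tilt the law of $W=\langle x,\mu_1\rangle/\sqrt k$ by $e^{zW}$. The summands of $W$ remain independent and are bounded by $3/\sqrt k$. The normalizing constant is $e^{z^2/2+o(1)}$, the tilted mean is $z+O(L/\sqrt k)$, and the tilted variance is $1+o(1)$. By the Berry–Esseen theorem, $[z+3/\ell,z+4/\ell]$ has tilted probability at least $c/\ell$. Undoing the tilt,
$$\mathbb P\{S_1(x)\ge z+2/\ell\}\ge ce^{-z^2/2}/\ell=c\ell^2/M .$$
Hence $\mathbb Ew_0(x)\le(1-c\ell^2/M)^M+e^{-\beta/\ell}\le e^{-c\ell^2}$ on $\mathcal X_0$.

For $\theta$ in the support of $F_0$,
$$e^{-C(1+|y|)}\le\phi_{\sigma_0}(y-\theta)/f_0(y)\le e^{C(1+|y|)}.\tag{2.8}$$
So the functions $\phi_{\sigma_0}(\cdot-\theta)/f_0-1$ are bounded in the Hilbert space $\mathbb H=L^2(f_0\,dy)$, and they have mean zero under $F_0$. By sampling from $F_0$, we can fix $\theta_0,\dots,\theta_M$ in its support so that the corresponding functions $u_j$ satisfy $\|M^{-1}\sum_{j=1}^Mu_j\|^2\le C/M$.

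Let $f_{\boldsymbol\mu}$ be the resulting conditional density, and put
$$U(x)=f_{\boldsymbol\mu}(\cdot|x)/f_0-1=\sum_{j=0}^Mw_j(x)u_j,\qquad\bar U=\mathbb EU,\qquad\tilde U=U-\bar U .$$
Since $\mu_1,\dots,\mu_M$ are exchangeable,
$$\sup_{x\in\mathcal X_0}\|\bar U(x)\|^2\le L/k.\tag{2.9}$$

**Step 3: the effect of one centre.** Let $s(u)=(1+e^{-\beta u})^{-1}$. For measurable functions $g$ and $T\ge z-1/\ell$ on $\mathcal X_0$, set
$$\Phi(\mu)=\int_{\mathcal X_0}g(x)\,s\big(S(x,\mu)-T(x)\big)\,Q(dx),\qquad\mu\sim Q .$$

*Claim.* There is a kernel $\Xi(x,T)\in\mathbb R^{k+1}$, not depending on $g$, such that, for $\|g\|_\infty\le k^2/L$,
$$\log\mathbb Ee^{\Phi-\mathbb E\Phi}\le C(1+|a|^2),\qquad a=\int_{\mathcal X_0}g(x)\,\Xi(x,T(x))\,Q(dx).\tag{2.10}$$
Moreover, for every unit vector $e\in\mathbb R^{k+1}$,
$$|\langle e,\Xi(x,T)\rangle|\le Lk^{-3/2}\big(1+|\langle e_{1:k},x\rangle|\big).\tag{2.11}$$

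We first take $\|g\|_\infty\le1$ and rescale at the end.

*Smoothing.* Fix a real function $\psi$ with $\hat\psi=1$ on $[-1,1]$ and $|\psi^{(r)}(u)|\le Ce^{-c\sqrt{|u|}}$ for $r\le3$. The inverse Fourier transform of an even Gevrey cut-off of order two will do. Let $\tilde s$ be the convolution of $s$ with $\ell^5\psi(\ell^5\cdot)$. For $0\le r\le3$,
$$|\tilde s^{(r)}(u)|\le L\,\mathbf 1\{u>-1/\ell\}+e^{-c\ell^2},\tag{2.12}$$
and $s$ obeys the same bound. Define $\tilde\Phi$ by replacing $s$ with $\tilde s$. By (2.7), $|\Phi-\tilde\Phi|\le L/k$ everywhere. We show that
$$\mathbb P(B)\le e^{-ck},\qquad B=\{|\Phi-\tilde\Phi|>k^{-2}\}.\tag{2.13}$$

The Fourier transform of $s-\tilde s$ vanishes for $|\omega|<\ell^5$ and is bounded by $C|\omega|^{-1}e^{-|\omega|/\beta}$. Its $L^1$-norm is therefore at most $C\ell$. By Fourier inversion, it suffices to bound
$$I_\omega(\mu)=\int g_\omega(x)e^{i\omega\langle x,\mu\rangle/\sqrt k}\,Q(dx),\qquad|\omega|\ge\ell^5,$$
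where $|g_\omega|\le1$ and $g_\omega$ does not depend on $\mu$. Write $|I_\omega|$ as $I_\omega$ times a unimodular function of $\mu$, and apply the Cauchy–Schwarz inequality in $x$. With $\mu'$ an independent copy of $\mu$,
$$\big(\mathbb E[\,|I_\omega|\mid B]\big)^2\le\mathbb E\big[\,|\hat Q(\omega(\mu-\mu')/\sqrt k)|\ \big|\ \mu,\mu'\in B\big].$$
Except with probability $e^{-ck}$, at least $k/3$ coordinates of $\mu-\mu'$ exceed one in absolute value. Since $|\sin u/u|\le e^{-c(u^2\wedge1)}$, the characteristic function is then at most $e^{-c(\omega^2\wedge k)}$ in modulus. Thus, if $\mathbb P(B)>0$,
$$k^{-2}\le C\ell\big(e^{-c\ell^2}+e^{-ck}\,\mathbb P(B)^{-2}\big)^{1/2},$$
which proves (2.13).

*Second-order expansion.* We remove a linear and a radial term, as in the second-order concentration of Bobkov, Chistyakov and Götze (2017). Derivatives are taken in $\mu$, and the derivatives of $\tilde s$ are evaluated at $S-T$. We have $\nabla S=(x-z\mu/\sqrt k)/\sqrt k$ and $\nabla^2\tilde\Phi=\varrho I+\mathsf B$, where
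$$\varrho=\frac1k\int_{\mathcal X_0}g\,(\tilde s''-z\tilde s')\,dQ,\qquad\mathsf B=\int_{\mathcal X_0}g\,\tilde s''\,\big(\nabla S\nabla S^\top-I/k\big)\,dQ .$$

Let $\mathsf W$ be a matrix of unit Hilbert–Schmidt norm and $v$ a unit vector. As functions of $x$, both $\langle\mathsf W,k\nabla S\nabla S^\top-I\rangle$ and $\langle v,\sqrt k\nabla S\rangle$ have sub-exponential norm at most $L$. This follows from $|z\mu/\sqrt k|\le\sqrt3z$ and the Hanson–Wright inequality (Rudelson and Vershynin, 2013), which gives
$$Q\{|x^\top\mathsf Wx-\operatorname{tr}\mathsf W|>u\}\le Ce^{-cu}.$$
The absolute values of these two functions therefore integrate to at most $L/k$ over any set of measure at most $L/k$. By (2.7), (2.12) and duality, uniformly in $\mu$,
$$\|\mathsf B\|_{\rm HS}+|\varrho|\le Lk^{-2},\qquad|\nabla\varrho|\le Lk^{-5/2}.$$

Now set
$$\xi(\mu)=\Big(\mu,\frac{|\mu|^2-k}{\sqrt k}\Big),\qquad a=\Big(\mathbb E\nabla\tilde\Phi,\frac{\sqrt k}2\,\mathbb E\varrho\Big),\qquad\Delta=\tilde\Phi-\langle a,\xi\rangle .$$
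This $a$ has the form required in (2.10), with
$$\Xi=\mathbb E\Big(\tilde s'\nabla S,\ \frac{\tilde s''-z\tilde s'}{2\sqrt k}\Big).$$
Inequality (2.11) follows from (2.12) and the second bound in (2.7).

Since $Q$ is a $C$-Lipschitz image of the standard Gaussian law, the inequality of Pisier (1986) gives, for Lipschitz $F$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\||\nabla F|\big\|_q,\qquad q\ge2.\tag{2.14}$$
We have $\mathbb E\nabla\Delta=0$ and $\nabla^2\Delta=\mathsf B+(\varrho-\mathbb E\varrho)I$. Applying (2.14) with $q=2$ to the coordinates of $\nabla\Delta$, and then to $\varrho$, gives
$$\mathbb E|\nabla\Delta|^2\le C\,\mathbb E\|\mathsf B\|_{\rm HS}^2+Ck\operatorname{Var}\varrho\le Lk^{-4}.$$
The operator norm of $\nabla^2\Delta$ is at most $Lk^{-2}$, so $|\nabla\Delta|$ is $Lk^{-2}$-Lipschitz. Applying (2.14) to $|\nabla\Delta|$, and then to $\Delta$, yields
$$\|\Delta-\mathbb E\Delta\|_q\le qLk^{-2}.\tag{2.15}$$

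*Rescaling.* The decomposition $\Phi=\langle a,\xi\rangle+\Delta+(\Phi-\tilde\Phi)$ is linear in $g$. Let $\|g\|_\infty\le k^2/L$. Then:

- Hoeffding's lemma gives $\mathbb Ee^{3\langle a,\xi\rangle}\le e^{C|a|^2}$;
- (2.15) gives $\mathbb Ee^{3(\Delta-\mathbb E\Delta)}\le C$;
- (2.13) and the uniform bound preceding it give $\mathbb Ee^{3|\Phi-\tilde\Phi|}\le C+e^{-ck+o(k)}\le C$.

Hölder's inequality proves (2.10).

**Step 4: the overlap of two draws.** Let $U'$ be an independent copy of $U$, and let $\chi=\int\langle U,U'\rangle\,dQ$. We prove that
$$\mathbb Ee^{\Lambda\chi}\le e^{Ck}\qquad\text{for }0\le\Lambda\le k^2/L.\tag{2.16}$$

For $\mathbb H$-valued functions write $[F,G]=\int_{\mathcal X_0}\langle F,G\rangle\,dQ$ and $\|G\|_\infty=\sup_{\mathcal X_0}\|G\|$. For $j\ge1$, let $U_{-j}$ be defined like $U$ with atom $j$ deleted. Then
$$U=U_{-j}+(u_j-U_{-j})\,s(S_j-T_j),\qquad T_j=\beta^{-1}\log\sum_{l\ne j}e^{\beta S_l}.$$
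On $\mathcal X_0$ we have $T_j\ge S_0\ge z-1/\ell$. So, for deterministic $G$, Step 3 applies to $[U,G]$ as a function of $\mu_j$. The associated vector is
$$a_j(G)=\int_{\mathcal X_0}\langle G,u_j-U_{-j}\rangle\,\Xi(x,T_j(x))\,dQ,\qquad|a_j(G)|\le Lk^{-3/2}\|G\|_\infty.\tag{2.17}$$

Let $d_j$ be the Doob martingale differences of $[\tilde U,G]$, and let $m_j=\log\mathbb E(e^{2d_j}\mid\mu_1,\dots,\mu_{j-1})$. Since $\mathbb E\exp\sum_j(2d_j-m_j)=1$, the Cauchy–Schwarz and Hölder inequalities give
$$\big(\mathbb Ee^{[\tilde U,G]}\big)^2\le\mathbb Ee^{\sum_jm_j}\le\max_j\mathbb Ee^{Mm_j}.$$
Use Jensen's inequality over $\mu_{j+1},\dots,\mu_M$, together with (2.10) and $M\le k$. For $\|G\|_\infty\le k^2/L$, this yields
$$\mathbb Ee^{[\tilde U,G]}\le\max_j\mathbb E\exp\{Ck(1+|a_j(G)|^2)\}.\tag{2.18}$$

We use (2.18) twice. First, with (2.17), it gives
$$\mathbb Ee^{[\tilde U,G]}\le\exp\{Ck+Lk^{-2}\|G\|_\infty^2\}.\tag{2.19}$$
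After enlarging $L$, this holds for every bounded $G$, because $|[\tilde U,G]|\le C\|G\|_\infty$. Multiplying $G$ by an independent normal variable and integrating, we obtain
$$\mathbb Ee^{[\tilde U,G]^2}\le e^{Ck}\qquad\text{for }\|G\|_\infty\le k/L.\tag{2.20}$$

Second, condition on $U'$ and apply (2.18) with $G=2\Lambda U'=2\Lambda(\bar U+\tilde U')$. By (2.9) and (2.17), $|a_j(2\Lambda\bar U)|\le1$. To handle $\tilde U'$, interchange the expectations and hold the first set of centres fixed. For a unit vector $e$, (2.11) gives
$$\sqrt k\,\langle e,a_j(2\Lambda\tilde U')\rangle=[\tilde U',G_e],\qquad\|G_e(x)\|\le\frac{L\Lambda}k\big(1+|\langle e_{1:k},x\rangle|\big),$$
where $G_e$ does not depend on $U'$. Setting $G_e$ to zero where $|\langle e_{1:k},x\rangle|>\ell$ changes the bracket by at most one. Because $\Lambda\le k^2/L$, (2.20) applies to any fixed multiple of the truncated function.

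A $1/2$-net of the unit sphere with at most $5^{k+1}$ points satisfies $|a|\le2\max_e\langle e,a\rangle$ for all $a$. Summing over the net bounds the right side of (2.18), so that
$$\mathbb Ee^{2\Lambda[\tilde U,U']}\le e^{Ck}.$$

Finally,
$$\chi=[\tilde U,U']+[\bar U,\tilde U']+[\bar U,\bar U]+O(e^{-c\ell^2}).$$
By (2.9) and (2.19), $\mathbb Ee^{2\Lambda[\bar U,\tilde U']}\le e^{Ck}$ and $\Lambda[\bar U,\bar U]\le k$. The Cauchy–Schwarz inequality proves (2.16).

**Step 5: conclusion.** Every mixture $g$ of the ratios $f_{\boldsymbol\mu}/f_0$ satisfies the bounds in (2.8). Use the inequality $u-1-\log u\le C(1+\log_+u^{-1})(u-1)^2$ on $\{|y|\le\ell\}$, and Gaussian tails elsewhere. This gives
$$-P_0\log g\le C\ell\,P_0(g-1)^2+1/n .$$
So Lemma A.4 applies with $\kappa=C\ell$. For $t$ large enough, $\Lambda=3\kappa n$ is in the range of (2.16), and therefore
$$-P_0^n\log\mathbb ER_n(f_{\boldsymbol\mu})\le Ck .$$

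Let $D$ be the average of $\mathbb ER_n(f_{\boldsymbol\mu})$ over $\mu_0$ uniform on $[-\ell^{-2},\ell^{-2}]^k$. Jensen's inequality gives $-P_0^n\log D\le Ck$. Since $P_0^nD=1$, the negative part of $\log D$ has mean at most $Ck+1$. Thus $D\ge e^{-k\log\ell}$ with probability tending to one. Lemma A.3, with $N=M+1$, $V=Ck$ and $\zeta=k\log(\sqrt3\ell^2)$, now proves (2.6).

As $\log\ell=o(\log k)$, (2.5) and (2.6) show that the posterior probability of $\mathcal E$ tends to zero. Outside $\mathcal E$ there are two cases. If $\sigma\le\ell$, comparing $f(\cdot|x)$ with its heaviest component gives $\|f-f_0\|_1\ge\delta_0-2k^{-1/6}$. If $\sigma>\ell$, then $f\le C\ell^{-d_y}$, so $\|f-f_0\|_1\ge2-o(1)$. This proves the first assertion.

For the second, fix a ball to which the law of $Y$ gives probability $1/2$. Its empirical frequency tests $P_0$ against $\{\sigma>\ell\}$ with errors $e^{-cn}$. If $k\le n/\log n$, then $k\log\ell=o(n)$. Hence (2.6) and Lemma A.1 remove $\{\sigma>\ell\}$ as well. ∎

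### 2.2. Dimension reduction below the threshold

The next result shows that the exponent $1/2$ in Theorem 2.1 cannot be lowered. Relevant covariates are now allowed.

**Theorem 2.2.** *Assume (i)–(iii), with any fixed $k_0\ge0$. There is $t>0$ for which the following hold.*

*(a) If $\epsilon_n=k(\log n)^t/\sqrt n\to0$, then*
$$P_0^n\,\Pi_{\hat\gamma_n}\big(h(f,f_0)>\epsilon_n\mid Z^{(n)}\big)\to0 .$$

*(b) Fix $\gamma$ and $\rho\in(0,1)$, and let $k\le n$. The fractional posterior, proportional to $R_n^\rho\,d\Pi_\gamma$, contracts in $h$ at the rate $\sqrt{k/n}\,(\log n)^t$.*

Part (b) needs only prior mass, by the argument of Walker and Hjort (2001) and Bhattacharya, Pati and Yang (2019). It shows that the inconsistency for $\sqrt n\ll k\ll n$ is not due to a shortage of prior mass near $f_0$.

For part (a), the usual sieve is insufficient. The prior does not exclude bandwidths near $1/k$, for which (2.4) retains about $k^3$ atoms. These bandwidths require separate tests.

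*Proof.* Here $\ell=\log n$.

**Step 1: the denominator.** We match moments, as in Ghosal and van der Vaart (2001). Consider the numerator and the normalizing integral in (ii), for $|y|\le\ell$. After removing factors that depend only on $(x,y)$, each integrand is the exponential of a quadratic in $(\mu,\theta)$ bounded by $C\ell$. Its Taylor polynomial of order $\lceil\ell^2\rceil$ has error at most $e^{-\ell^2}$.

By Carathéodory's theorem, some law on $N\le L$ points of the support of $F_0$ has the same moments as $F_0$ up to degree $2\lceil\ell^2\rceil$. Delete its atoms of weight below $e^{-\ell^2}$, and set the last $k-k_0$ coordinates of each centre to zero. The resulting density is at least $(1-C/n)f_0$ on $\{|y|\le\ell\}$. This remains true if each coordinate of each centre moves by at most $n^{-3}$.

Apply Lemma A.3 to the uniform law on these perturbations within $\mathcal X^N$, with $V=k+\ell^2$ and $\zeta\le CNk\ell$. On $\Omega_n$, for $0<\rho\le1$,
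$$\inf_{\gamma\in K_n}\int R_n^\rho\,d\Pi_\gamma\ge e^{-J},\qquad J=k\ell^{C_1},\tag{2.21}$$
for some $C_1\ge2$. Since $P_0^nR_n(f)^\rho\le\exp\{-(\rho\wedge(1-\rho))\,nh^2(f,f_0)\}$, part (b) follows from Fubini's theorem.

**Step 2: reduction to testing.** Assume the hypothesis of (a), and fix $\gamma$ in the grid of Lemma A.1. Call an event *negligible* if its $\Pi_\gamma$-probability is $O(e^{-3J})$, uniformly over the grid. Put
$$\sigma_-=(J\ell^{A+1})^{-1},\qquad H=\lceil2c_0k\sigma_-^{-2}\rceil\le k^3L\le n^2 .$$
By (2.3), (2.4) and normal tails, outside a negligible event,
$$\sigma\ge\sigma_-,\qquad\sup_x\sum_{j>H}w_j(x)\le n^{-2},\qquad\max_{j\le n^2}|\theta_j|\le n.\tag{2.22}$$

Let $f^H$ be the model formed from the first $H$ atoms. Apply Lemma A.1 to the event that either (2.22) fails or $h(f^H,f_0)>3\epsilon_n/4$. This event contains $\{h(f,f_0)>\epsilon_n\}$. In view of (2.21), it suffices to test $P_0$ against $\{h(f,f_0)>\epsilon_n/2\}$, less a negligible event, with both errors $O(e^{-3J})$. The test may depend on $\gamma$, because the grid has at most $e^{C\ell}$ points.

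We use the following discretization. Consider models with at most $N\le n^2$ atoms, $\sigma\in[\sigma_-,\ell]$ and $|\theta_j|\le n$. They have a net of size $e^{CNk\ell}$, in the sense that each has an approximant with
$$\sup_x\sum_j|w_j-\tilde w_j|\le n^{-2},\qquad|\theta_j-\tilde\theta_j|+|\sigma-\tilde\sigma|\le n^{-2}\sigma_-.\tag{2.23}$$
To construct it, normalize the largest log-weight to zero and raise the others to at least $-k\sigma_-^{-2}-6\ell$. Then round every parameter to a grid of mesh $n^{-C}$. Note that (2.23) implies Hellinger distance at most $C/n$.

**Step 3: moderate and large bandwidths.** Put $\sigma_*=\ell^{-C_1-A-2}$. The case $\sigma>\ell$ is handled by the test at the end of the proof of Theorem 2.1.

If $\sigma_*\le\sigma\le\ell$, then (2.4) allows truncation after $\lceil2c_0k\sigma_*^{-2}+J\ell\rceil\le kL$ atoms, outside a negligible event. The Hellinger entropy at radius $C/n$ is then at most $k^2L$. This is $o(n\epsilon_n^2)$ for $t$ large. The standard tests against Hellinger balls (Ghosal, Ghosh and van der Vaart, 2000, Section 7) combine into one with errors $e^{-cn\epsilon_n^2}\le e^{-3J}$.

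**Step 4: small bandwidths.** The range $\sigma_-\le\sigma<\sigma_*$ is empty unless $k>\ell$. In that case $H\le k^C$. Put $r=\lceil\ell^{C_1}\rceil$. By Lemma A.2, the first $H$ centres are $r$-sparse outside a negligible event.

Let $q_j=\int w_j\,dQ$. Call atom $j$ *heavy* if $q_j\ge1/(J\ell)$, and *light* otherwise. There are at most $J\ell$ heavy atoms, and by (2.22) they are among the first $H$.

By (2.2), there are a constant $\eta>0$ and a 1-Lipschitz function $\varphi$, depending on $\gamma$, with $|\varphi|\le1$ and
$$|P_0\varphi(Y)-N_\gamma\varphi|\ge5\eta .$$
The $\theta_j$ are independent of the $q_j$, and $\sum_{\rm light}q_j^2\le1/(J\ell)$. By Hoeffding's inequality, outside a negligible event,
$$\Big|\sum_{\rm light}q_j\{\varphi(\theta_j)-N_\gamma\varphi\}\Big|\le\eta .$$
Write $P_f$ for the law of $(X,Y)$ under $f$.

Suppose first that $\sum_{\rm heavy}q_j<\eta$. Then $|P_f\varphi(Y)-N_\gamma\varphi|\le3\eta+C\sigma_*\le4\eta$. The sample mean of $\varphi$ therefore gives a test with errors $e^{-cn}$.

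Suppose next that $\sum_{\rm heavy}q_j\ge\eta$. The model formed from the heavy atoms has weights $w_j'\ge w_j$, and its centres are $r$-sparse. Take its approximant in (2.23). Let $I(x)$ index the $r$ largest weights of the approximant at $x$, with ties broken by index, and set
$$B=\{(x,y):\ |y-\tilde\theta_j|\le\sigma_*\ell\text{ for some }j\in I(x)\}.$$
By Lemma A.2, the heavy atoms outside $I(x)$ have total integrated weight $o(1)$. Hence $P_f(B)\ge\eta-o(1)$. On the other hand, $f_0$ is bounded, so
$$P_0(B)\le Cr(\sigma_*\ell)^{d_y}=o(1).$$
At most $e^{CJk\ell^2}=e^{o(n)}$ sets $B$ arise in this way. Reject $P_0$ if any of them has empirical frequency above $\eta/2$. By Hoeffding's inequality, both errors are at most $e^{-cn}$. ∎

## 3. Final Remarks

Under (i)–(iii) with $k_0=0$, Theorems 2.1 and 2.2 locate the consistency threshold at $k=\sqrt n$, up to logarithmic factors. No estimator of $(b,\lambda,\tau)$ with values in $K_n$ moves it. The densities in Theorem 2.1 are infinitely smooth with Gaussian tails. So assuming more Hölder smoothness cannot extend the dimension reduction result of Scricciolo (2015) beyond this threshold. Her statement for fixed $k$ is not contradicted.

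The inconsistency concerns draws from the posterior, and we make no such claim for the posterior mean. We have not shown that the rate in Theorem 2.2(a) is optimal. Nor have we determined the threshold for $k_0\ge1$, or for densities of finite smoothness. Such densities require a growing number of aligned centres, which suggests that overfitting may begin before $\sqrt n$.

## APPENDIX

The first lemma handles the data-dependence of the prior. Discretizing the hyper-parameters follows Donnet, Rivoirard, Rousseau and Scricciolo (2018). We use domination of base measures in place of their parameter transformation.

**Lemma A.1.** *There is a grid $\Gamma_n$ of at most $e^{C\ell}$ points, with $b,\tau\in[\ell^{-A},2\ell^A]$ and $|\lambda|\le\ell^A$, such that*
$$\sup_{\gamma\in K_n}\int_{\mathcal E}R_n\,d\Pi_\gamma\le C\sum_{\gamma'\in\Gamma_n}\int_{\mathcal E}R_n\,d\Pi_{\gamma'}$$
*for every event $\mathcal E$ determined by $\sigma$, $(p_j,\mu_j)_{j\ge1}$ and $\theta_1,\dots,\theta_{n^2}$.*

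*Proof.* Choose the grid so that each $\gamma\in K_n$ has a neighbour $\gamma'$ with
$$b'\le b\le2b',\qquad1+n^{-2}\le\tau'/\tau\le1+3n^{-2},\qquad|\lambda-\lambda'|\le\tau n^{-2}.$$
The ratio of the inverse-gamma densities is at most $2^\alpha$, and
$$\frac{dN_\gamma}{dN_{\gamma'}}\le\Big(\frac{\tau'}\tau\Big)^{d_y}\exp\frac{|\lambda-\lambda'|^2}{2(\tau'^2-\tau^2)}\le1+Cn^{-2}.$$
Expand $\mathbf 1_{\mathcal E}R_n$ as a sum over allocations of the observations to atoms. Each term is non-negative and involves at most $n+n^2$ of the $\theta_j$. Changing their law costs a factor at most $(1+Cn^{-2})^{n+n^2}\le C$. ∎

Call a family of centres *$r$-sparse* if each has fewer than $r$ others within distance $k^{3/8}$.

**Lemma A.2.** *Fix $C_0$, let $H\le k^{C_0}$, and let $k$ be large. For every integer $r\ge1$, a family of $H$ independent draws from $Q$ is $r$-sparse with probability at least $1-k^{-rk/9}$. In every model (2.1) with at most $H$ atoms and $r$-sparse centres, the sum $W_r(x)$ of the $r$ largest weights satisfies*
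$$\int(1-W_r)\,dQ\le(1+\sigma^2)k^{-1/5}.$$

*Proof.* A ball of radius $k^{3/8}$ has $Q$-measure at most $(Ck^{-1/8})^k$. So sparsity fails with probability at most $H^{r+1}(Ck^{-1/8})^{rk}\le k^{-rk/9}$.

For the second assertion, put $m(x)=\sum_jw_j(x)\mu_j$. Differentiating (2.1) gives
$$\partial_im_i=\frac1{24\sigma^2}\sum_{j,l}w_jw_l(\mu_{ji}-\mu_{li})^2 .$$
Integration by parts gives $\int x_iF\,dQ=\int\frac12(3-x_i^2)\,\partial_iF\,dQ$ for smooth $F$. Set $D_{jl}(x)=\sum_i\frac12(3-x_i^2)(\mu_{ji}-\mu_{li})^2\ge0$. Then
$$\frac1{24\sigma^2}\int\sum_{j,l}w_jw_lD_{jl}\,dQ=\int\langle x,m(x)\rangle\,dQ\le\int\max_j\langle x,\mu_j\rangle\,dQ\le\sqrt{6k\log H}.$$

Call a pair *far* if $|\mu_j-\mu_l|>k^{3/8}$. The mean of $D_{jl}$ is $|\mu_j-\mu_l|^2$. By Hoeffding's inequality, $D_{jl}\ge k^{3/4}/2$ for all far pairs, outside a set of measure $H^2e^{-ck^{3/4}}$. Sparsity gives $1-W_r\le\sum_{\rm far}w_jw_l$. Hence
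$$\int(1-W_r)\,dQ\le C\sigma^2k^{-1/4}\sqrt{\log k}+H^2e^{-ck^{3/4}},$$
which implies the assertion. ∎

**Lemma A.3.** *Let $1\le N\le e^\ell$ and $V\ge k+\ell$, and let $\theta_1^*,\dots,\theta_N^*$ lie in a fixed compact set. For $\boldsymbol\mu\in\mathcal X^N$, let $f_{\boldsymbol\mu}$ be the model with centres $\boldsymbol\mu$, locations $\theta_j^*$, bandwidth $\sigma_0$ and measurable log-weights $v_j(\boldsymbol\mu)\in[-V,0]$. Let $\pi\le e^\zeta Q^N$ be a probability measure. On $\Omega_n$, for all $\gamma\in K_n$ and $0<\rho\le1$,*
$$\int R_n^\rho\,d\Pi_\gamma\ge e^{-\zeta-CV-CN\ell^{4A+1}}\int R_n(f_{\boldsymbol\mu})^\rho\,\pi(d\boldsymbol\mu).$$

*Proof.* Represent the Dirichlet process as a normalized gamma process. Its log-weights and atoms $(v,\mu,\theta)$ form a Poisson process with intensity $c_0e^{-e^v}dv\,Q(d\mu)N_\gamma(d\theta)$.

Let $V'$ be a sufficiently large multiple of $V$. The region $\{v>-V'\}$ has intensity at most $c_0(V'+1)$. By Markov's inequality, the points outside it have total weight at most $2c_0e^{-V'}$ with probability at least $1/2$. They are independent of the points inside.

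Put $\varepsilon=e^{-3\ell}$. Require the preceding bound on the total weight, and $|\sigma-\sigma_0|\le\varepsilon$. Require also that $\{v>-V'\}$ contain exactly $N$ points, with
$$|v_j-v_j(\boldsymbol\mu)|\le\varepsilon,\qquad|\theta_j-\theta_j^*|\le\varepsilon .$$
The remaining atoms then have total weight at most $1/n$ at every $x$. For $|y|\le\ell$,
$$f(y|x)\ge(1-1/n)\,e^{-C\varepsilon(k+\ell^2)}f_{\boldsymbol\mu}(y|x),$$
so $R_n(f)\ge cR_n(f_{\boldsymbol\mu})$.

The window for $\sigma$ has probability at least $e^{-C\ell^{4A+1}}$, and each window for $(v_j,\theta_j)$ has at least that intensity. The ordered configurations of exactly $N$ points have density at least $e^{-c_0(V'+1)}/N!$ with respect to the product intensity. Integrate over the windows and over $\boldsymbol\mu$, using $N!\le e^{N\ell}$ and $Q^N\ge e^{-\zeta}\pi$. ∎

The last lemma applies to any mixture of product measures. The overlap $\chi$ is the quantity in the second moment method of Ingster and Suslina (2003). Here it is combined with an argument that adds one observation at a time, in the spirit of the cavity method for spin glasses. The result bounds the Kullback–Leibler divergence with the expectation taken under the truth.

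**Lemma A.4.** *Let $(g_\vartheta)$ be probability densities with respect to $P_0$, bounded in $L^2(P_0)$, and let $\pi$ be a law on the index. Put*
$$\chi(\vartheta,\vartheta')=P_0(g_\vartheta-1)(g_{\vartheta'}-1),\qquad D_i=\int\prod_{l\le i}g_\vartheta(Z_l)\,\pi(d\vartheta).$$
*Suppose that, for some $\kappa\ge1$, every mixture $g$ of these densities satisfies $-P_0\log g\le\kappa P_0(g-1)^2+1/n$. Then*
$$-P_0^n\log D_n\le2+\log\iint e^{3\kappa n\chi}\,d\pi\,d\pi .$$

*Proof.* The function $\Psi(u)=\log\iint e^{u\chi}d\pi\,d\pi$ is convex, with $\Psi(0)=0$ and $\Psi'(0)=P_0(\int g_\vartheta\,d\pi-1)^2\ge0$. So it is non-decreasing on $[0,\infty)$.

Put $e_i=-P_0^n\log D_i$. Let $\langle\cdot\rangle_i$ denote the average over two independent draws from the posterior of $\pi$ after $i$ observations. The predictive density $g$ satisfies $P_0(g-1)^2=\langle\chi\rangle_i$. Therefore
$$e_{i+1}-e_i\le\kappa P_0^n\langle\chi\rangle_i+1/n .$$
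For $u>0$, Jensen's inequality gives
$$u\langle\chi\rangle_i\le\log\langle e^{u\chi}\rangle_i=-2\log D_i+\log\iint e^{u\chi}\prod_{l\le i}g_\vartheta(Z_l)g_{\vartheta'}(Z_l)\,d\pi\,d\pi .$$
Take expectations and use Jensen's inequality again. Since $0\le P_0g_\vartheta g_{\vartheta'}=1+\chi\le e^\chi$,
$$uP_0^n\langle\chi\rangle_i\le2e_i+\Psi(u+i).$$
With $u=2\kappa n$, we obtain
$$e_{i+1}\le(1+1/n)e_i+\{1+\Psi(3\kappa n)/2\}/n .$$
As $e_0=0$ and $(1+1/n)^n-1\le2$, iteration proves the lemma. ∎

## References

Bariletto, N., Nguyen, H., Ho, N. and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.

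Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47, 39–66.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2017). Second-order concentration on the sphere. *Commun. Contemp. Math.* 19, 1650058.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* 24, 231–256.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Hall, P., Racine, J. and Li, Q. (2004). Cross-validation and the estimation of conditional probability densities. *J. Amer. Statist. Assoc.* 99, 1015–1026.

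Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* 33, 980–1012.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Scricciolo, C. (2015). Empirical Bayes conditional density estimation. *Statistica* 75, 37–55. Theorem numbers refer to arXiv:1501.01847.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22, 396–420.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. B* 63, 811–821.
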